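# A Short Proof of the Asymptotic Optimality of the Randomized Linear Program for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized linear program produces bid prices by averaging the dual solutions of linear programs with sampled demands. Topaloglu proved that these bid prices are asymptotically optimal when leg capacities and Poisson demands grow in proportion. His theorem concerns bid prices that are computed once from a fixed number of samples and used with randomized tie breaking, and it assumes that the deterministic linear program has a unique dual or a unique primal solution. We give a short proof in the same setting, with no uniqueness assumption. The proof works on a single sample path and uses one observation twice: a constraint that is slack in the limit is eventually slack. It needs no overbooking policy and no variance or tail estimate.

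**Keywords:** Revenue Management, Bid Prices, Complementary Slackness.

A bid price policy attaches a price to each flight leg and sells a product when its fare covers the prices of the capacity that it uses. Simpson (1989) and Williamson (1992) obtain these prices from the dual of a deterministic linear program built on expected demands. Talluri and van Ryzin (1998) prove the asymptotic optimality of such prices when fares have continuous distributions. In the randomized linear program of Talluri and van Ryzin (1999), demand samples replace the expectations and the resulting dual solutions are averaged.

Topaloglu (2007, Proposition 4) proves that the averaged prices are also asymptotically optimal. He assumes a unique dual solution of the deterministic linear program and sketches a modification for a unique primal solution. His proof first combines a perturbation argument with Chebyshev's inequality to bound the probability that the sampled and deterministic prices differ. It then analyzes the deterministic prices by the method of Talluri and van Ryzin (1998). This requires an auxiliary policy that oversells at a penalty, a comparison between that policy and the real one, and a variance bound on the expected penalty. A conditioning argument joins the two parts. We know of no other proof of this theorem.

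Several other results are close to ours. Accepting requests with fixed probabilities taken from the deterministic linear program is known to lose revenue of at most square root order; see Gallego and van Ryzin (1997), Reiman and Wang (2008) and Bumpensanti and Wang (2020). Cooper (2002) proves asymptotic optimality through the convergence of normalized revenues, as we do, but for allocation policies that give each product its own quota. Kunnumkal, Talluri and Topaloglu (2012) show that the upper bound from a randomized linear program with no-shows is asymptotically tight. The stability property in our Lemma 1 belongs to the classical perturbation theory of linear programs; see Mangasarian and Meyer (1979) and Burke and Ferris (1993). We prove it directly by the familiar device of identifying inactive constraints along a convergent sequence. Bright, Delarue and Lobel (2022) use almost sure convergence of primal and dual solutions to study matching problems with Poisson data.

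This paper contributes the following. 1) We reduce Topaloglu's theorem to two deterministic lemmas, each proved in one paragraph by the same compactness argument. We keep his idea of showing that the sampled prices, and by convexity their average, solve the deterministic dual. The auxiliary policy, the policy comparison, the probability estimates and the conditioning all disappear. Apart from linear programming duality, we invoke only the strong law of large numbers and Fatou's lemma. 2) The same proof covers both of his uniqueness cases, as well as problems in which neither solution is unique.

Sections 1 and 2 give the model and the heuristic. Section 3 contains the entire proof. Section 4, which is not needed for the theorem, recovers the convergence rate implicit in the original argument.

## 1 Problem Formulation

There are finite sets $\mathcal L$ of flight legs and $\mathcal J$ of products. Leg $i$ has capacity $c_i\ge 0$. A sale of product $j$ earns $f_j\ge 0$ and uses $a_{ij}\ge 0$ units of leg $i$. We write $A$ for the matrix $(a_{ij})$ and $a_j$ for its $j$th column. Requests arrive over $[0,\tau]$ as independent Poisson processes with intensities $\lambda_j(\cdot)$ and finite means $\Lambda_j=\int_0^\tau\lambda_j(t)\,dt$. We discard products with no demand, so that $\Lambda_j>0$.

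A request for product $j$ *fits* if every leg $i$ has at least $a_{ij}$ units left. A policy accepts or rejects each request on arrival, possibly at random, without knowledge of future requests. It may accept only requests that fit.

For a positive integer $\alpha$, problem $P^\alpha$ has capacities $\alpha c$, horizon $[0,\alpha\tau]$ and intensities $\lambda_j(t/\alpha)$. Its expected demand vector is therefore $\alpha\Lambda$. We denote its optimal expected revenue by $V^\alpha$.

## 2 Bid Price Heuristics for Network Revenue Management

For a demand vector $d\ge0$, let $\mathrm{LP}(d)$ be the problem

$$\max\ \{f^\top y \;:\; Ay\le c,\ \ 0\le y\le d\}.$$

The deterministic linear program is $\mathrm{LP}(\Lambda)$. We fix any optimal solution $y^*$ of it and put $L=f^\top y^*$. Under any policy for $P^\alpha$, the expected sales vector divided by $\alpha$ is feasible for $\mathrm{LP}(\Lambda)$. This gives the standard bound

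$$V^\alpha\le\alpha L. \tag{1}$$

We assume $L>0$, since otherwise every policy earns zero.

Let $\mathcal M(d)$ be the set of optimal dual vectors for the constraints $Ay\le c$ in $\mathrm{LP}(d)$. This set is nonempty and convex. We use complementary slackness in the following form. If $y$ is feasible for $\mathrm{LP}(d)$ and $\mu\ge0$, then $y$ is optimal and $\mu\in\mathcal M(d)$ if and only if, for all $i$ and $j$,

$$
\begin{aligned}
(Ay)_i<c_i\ &\Longrightarrow\ \mu_i=0,\\
y_j<d_j\ &\Longrightarrow\ f_j\le a_j^\top\mu,\\
y_j>0\ &\Longrightarrow\ f_j\ge a_j^\top\mu.
\end{aligned}\tag{2}
$$

This is the textbook statement, with $\max\{f_j-a_j^\top\mu,0\}$ as the multiplier of $y_j\le d_j$; see Bertsimas and Tsitsiklis (1997, Chapter 4). Note that the premises in (2) are strict inequalities in $(y,d)$, while the conclusions involve neither $y$ nor $d$.

The *randomized bid price heuristic* for $P^\alpha$ draws $K$ independent samples $N^{\alpha1},\dots,N^{\alpha K}$ of the total demand vector. For each $k$, it takes an optimal dual vector $\mu^{\alpha k}$ of the linear program with capacities $\alpha c$ and demands $N^{\alpha k}$. The samples and the choice among optimal dual vectors are independent of the actual requests, and the choice is otherwise arbitrary. Dividing all right sides by $\alpha$ does not change the dual solutions, so the bid prices are

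$$\bar\mu^\alpha=\frac1K\sum_{k=1}^K\mu^{\alpha k},\qquad\text{where }\ \mu^{\alpha k}\in\mathcal M(N^{\alpha k}/\alpha).$$

These prices stay fixed over the horizon. A request for product $j$ that fits is accepted if $f_j>a_j^\top\bar\mu^\alpha$, rejected if $f_j<a_j^\top\bar\mu^\alpha$, and accepted with probability $y_j^*/\Lambda_j$ in case of equality.

We let $R^\alpha$ be the revenue of the heuristic and put $B^\alpha=\mathbb E\{R^\alpha\}$. The expectation covers the samples, the requests and the tie breaking.

## 3 Sample Path Analysis of the Randomized Linear Program

Our goal is to show that $B^\alpha/V^\alpha\to1$. The first lemma says that a small change in demand creates no new optimal prices.

**Lemma 1** *There exists $\epsilon>0$ such that $\mathcal M(d)\subseteq\mathcal M(\Lambda)$ for all $d\ge0$ with $\|d-\Lambda\|_2<\epsilon$.*

**Proof** Otherwise, there are $d^n\to\Lambda$ and $\mu^n\in\mathcal M(d^n)\setminus\mathcal M(\Lambda)$. Let $y^n$ be optimal for $\mathrm{LP}(d^n)$. Since $0\le y^n\le d^n$, we may pass to a subsequence along which $y^n$ converges to some $z$, which is feasible for $\mathrm{LP}(\Lambda)$. For large $n$, every premise in (2) that holds at $(z,\Lambda)$ also holds at $(y^n,d^n)$, so its conclusion holds for $\mu^n$. Thus $(z,\Lambda,\mu^n)$ satisfies (2), which gives the contradiction $\mu^n\in\mathcal M(\Lambda)$. □

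The second lemma says that if demand fits in the limit, then first come, first served accepts almost all of it.

**Lemma 2** *For each $\alpha$, take a list of requests in any order, $Z_j^\alpha$ of which are for product $j$. Starting with capacities $\alpha c$, accept each request that fits, and let $S^\alpha$ be the resulting sales vector. If $Z^\alpha/\alpha\to y$ and $Ay\le c$, then $S^\alpha/\alpha\to y$.*

**Proof** Otherwise, since $0\le S^\alpha\le Z^\alpha$, we may pass to a subsequence along which $S^\alpha/\alpha\to s\le y$, with $s_j<y_j$ for some $j$. Every leg $i$ with $a_{ij}>0$ then satisfies $(As)_i<(Ay)_i\le c_i$, so its final unsold capacity $\alpha c_i-(AS^\alpha)_i$ tends to infinity. Remaining capacities never increase, so for large $\alpha$ every request for product $j$ fits. Thus $S_j^\alpha=Z_j^\alpha$, which gives the contradiction $s_j=y_j$. □

We can now prove the theorem.

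**Proposition 3** *In the setting of Sections 1 and 2, for every fixed $K\ge1$, we have $\lim_{\alpha\to\infty}B^\alpha/V^\alpha=1$.*

**Proof** Independently *mark* each request for product $j$ with probability $y_j^*/\Lambda_j$, and let the heuristic break ties by accepting marked requests. Let $Z^\alpha_j$ count the marked requests for product $j$ in $P^\alpha$.

Since $B^\alpha$ depends only on distributions, we may put all the problems on one probability space. Take an infinite sequence of independent copies of the requests, marks and samples of $P^1$. Form $P^\alpha$ from the first $\alpha$ copies by superposing their requests, stretching time by $\alpha$ and adding their $k$th samples for each $k$. By the strong law of large numbers, almost surely,

$$Z^\alpha/\alpha\to y^*\qquad\text{and}\qquad N^{\alpha k}/\alpha\to\Lambda\quad\text{for }k=1,\dots,K.$$

Fix such an outcome. For large $\alpha$, Lemma 1 puts every $\mu^{\alpha k}$ in the convex set $\mathcal M(\Lambda)$, so $\bar\mu^\alpha\in\mathcal M(\Lambda)$. Apply (2) to $(y^*,\Lambda,\bar\mu^\alpha)$. If $f_j>a_j^\top\bar\mu^\alpha$, then $y_j^*=\Lambda_j$ and all requests for product $j$ are marked. If $f_j<a_j^\top\bar\mu^\alpha$, then $y_j^*=0$ and none is marked. In a tie, the mark decides. Hence *the heuristic accepts exactly the marked requests that fit*, and Lemma 2 gives $R^\alpha/\alpha\to f^\top y^*=L$.

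Fatou's lemma now yields $\liminf_{\alpha\to\infty} B^\alpha/\alpha\ge L$. Since $B^\alpha\le V^\alpha\le\alpha L$ by (1), the result follows. □

Proposition 3 is Proposition 4 of Topaloglu (2007) without the uniqueness assumption. If we replace $\bar\mu^\alpha$ by a fixed element of $\mathcal M(\Lambda)$, the same proof also gives his Proposition 3 on the deterministic bid prices.

The exact membership in Lemma 1 matters, because convergence of the bid prices alone would not suffice. Take one leg with $c=1$ and two products that each use one unit, with $f=(1,2)$ and $\Lambda=(2,1/2)$. Suppose that all low fare requests arrive first. Then $\mathcal M(\Lambda)=\{1\}$ and $L=3/2$. The bid price $1-1/\alpha$ lets the low fare fill the leg, whereas the bid price $1+1/\alpha$ shuts it out. Each earns only $\alpha+o(\alpha)$ in expectation.

## 4 Rate of Convergence

Topaloglu states his theorem as a limit, but his estimates also imply a relative loss of $O(\alpha^{-1/2})$ for fixed $K$. A quantitative form of Lemma 2 recovers this rate, again with no uniqueness assumption.

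**Proposition 4** *In the setting of Sections 1 and 2, there is a constant $C$, depending only on $(A,c,f,\Lambda)$, such that for all $\alpha\ge1$ and $K\ge1$,*

$$\frac{B^\alpha}{\alpha L}\ \ge\ 1-C\Big(\frac1{\sqrt\alpha}+\frac K\alpha\Big).$$

**Proof** Let $G$ be the event that $\|N^{\alpha k}/\alpha-\Lambda\|_2<\epsilon$ for all $k$, with $\epsilon$ as in Lemma 1. Each squared norm has mean $\sum_j\Lambda_j/\alpha$, so Markov's inequality gives $\mathbb P\{G^c\}\le K\sum_j\Lambda_j/(\alpha\epsilon^2)$. On $G$, the heuristic accepts exactly the marked requests that fit, as in the proof of Proposition 3. Let $S^\alpha$ be its sales vector.

Put $D=\sum_j|Z_j^\alpha-\alpha y_j^*|$. Since $Z_j^\alpha$ is Poisson with mean $\alpha y_j^*\le\alpha\Lambda_j$, we have $\mathbb E\{D\}\le\sum_j\sqrt{\alpha\Lambda_j}$. Choose $\rho\ge1$ such that $a_{ip}\le\rho\,a_{ij}$ for all products $p$ whenever $a_{ij}>0$. We claim that, on $G$,

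$$\alpha y_j^*-S_j^\alpha\le1+\rho D\qquad\text{for all }j\in\mathcal J. \tag{3}$$

This is immediate if $S_j^\alpha=Z_j^\alpha$. Otherwise, some leg $i$ with $a_{ij}>0$ ends with fewer than $a_{ij}$ units. Using $Ay^*\le c$, and then $S_p^\alpha\le Z_p^\alpha$ for $p\ne j$, we get

$$a_{ij}>\alpha c_i-(AS^\alpha)_i\ge\sum_{p\in\mathcal J}a_{ip}\,(\alpha y_p^*-S_p^\alpha)\ge a_{ij}\,(\alpha y_j^*-S_j^\alpha-\rho D),$$

which proves (3).

Therefore, $\alpha L-R^\alpha$ is at most $(1+\rho D)\sum_jf_j$ on $G$ and at most $\alpha L$ on $G^c$. Taking expectations gives

$$1-\frac{B^\alpha}{\alpha L}\le\frac{\big(1+\rho\sum_j\sqrt{\alpha\Lambda_j}\big)\sum_jf_j}{\alpha L}+\frac{K\sum_j\Lambda_j}{\alpha\epsilon^2},$$

which implies the stated bound. □
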